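# Optimal Exponents and Feasibility for the Smoothed Exact Penalty in Planar Elliptic Control with Regular State Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study the smoothed exact penalty $\delta(t+\sqrt{t^2+s^2})$ for distributed control of the Robin problem on a convex planar domain, with upper bounds on controls and states. For control bounds alone, Grossmann, Kunz and Meischner obtained convergence, feasibility and the order $s^{1/2}$. We establish convergence, feasibility and error orders for state constraints, whose multipliers may be singular measures. Suppose that, in the weak sense, the state bound $d$ has $-\Delta d$ bounded below and $d+\partial d/\partial n\ge0$. Then the $L_2$-error of the control is $O(\delta^{-1/2}+(\delta s^2)^{1/4})$ for large $\delta$ and $\delta s^2\le1$, hence $O(s^{1/3})$ for $\delta=s^{-2/3}$. In the same range the penalized solution is feasible once $\delta s$ exceeds a constant. Examples show that both results are optimal up to logarithmic factors. For control bounds alone and every fixed $\delta$ for which the method converges, we improve the order $s^{1/2}$ in $L_2$ to $s^{2/3}$ in $L_\infty$, which is optimal in general.*

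**AMS subject classifications:** 49K20, 49N10, 65K10, 90C25

**Keywords:** Optimal control, state constraints, smoothed exact penalty, order of convergence, feasibility.

## 1 Problem and Basic Properties

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with boundary $\Gamma$, and let $q,b,d\in L_\infty(\Omega)$ and $\alpha>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $U:=L_2(\Omega)$. Our subject is the problem

$$
\begin{aligned}
&J(y,u):=\tfrac12\|y-q\|^2+\tfrac\alpha2\|u\|^2\to\min!\\
&\text{s.t.}\quad-\Delta y=u\ \text{ in }\Omega,\qquad y+\frac{\partial y}{\partial n}=0\ \text{ on }\Gamma,\qquad u\in U_{ad},
\end{aligned}\tag{1}
$$

where

$$U_{ad}:=\{u\in U:\ u\le b,\ y\le d\ \text{ a.e. in }\Omega\}\tag{2}$$

or, in Section 3 only,

$$U_{ad}:=\{u\in U:\ u\le b\ \text{ a.e. in }\Omega\}.\tag{3}$$

The constraints are treated by Kaplan's smoothed exact penalty (see [4]),

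$$\phi(t):=\delta\big(t+\sqrt{t^2+s^2}\big),\qquad\delta,s>0.\tag{4}$$

For the set (3), with multiplier $\bar\lambda$, Grossmann/Kunz/Meischner [5, Theorem 3] obtained convergence as $s\to0$ if $\delta>\frac12\|\bar\lambda\|_\infty$. For $\delta>\|\bar\lambda\|_\infty$ they obtained feasibility for small $s$ and the error bound $O(s^{1/2})$. State constraints were excluded because their multipliers need not be bounded [5, Remark 3].

For the quadratic loss penalty, first order convergence under control bounds was later proved by Grossmann/Winkler [6, 7], and orders under state bounds by Hintermüller/Schiela/Wollner [10]. Gugat/Herty [8, 9] proved convergence of smoothed exact penalty algorithms and applied them to state constraints. We know of no earlier error order for (4) in the presence of a measure-valued multiplier.

Section 2 gives convergence for (2) and, under condition (5) below, an error order and feasibility. Section 3 sharpens the result of [5] for (3). Section 4 shows that the exponents found in Section 2 cannot be improved.

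Let $V:=H^1(\Omega)$, $V_+:=\{w\in V:w\ge0\}$ and

$$a(y,w):=\int_\Omega\nabla y\cdot\nabla w+\int_\Gamma yw.$$

We call the state bound *regular* if $d\in V\cap L_\infty(\Omega)$ and, for some $M\ge0$,

$$a(d,w)\ge-M(1,w)\qquad\forall w\in V_+.\tag{5}$$

This holds if $d\in W^{2,\infty}(\Omega)$ and $d+\partial d/\partial n\ge0$ on $\Gamma$. In particular, it holds for every constant $d\ge0$.

Define $S$ by $a(Su,w)=(u,w)$ for all $w\in V$. This operator is self-adjoint on $U$, and by convexity of $\Omega$ (see [3, Section 3.2])

$$\|Su\|_{C(\bar\Omega)}+\|Su\|_{H^2(\Omega)}\le C\|u\|.\tag{6}$$

Here and below, $c$ and $C$ denote positive constants that depend only on the data of (1).

We repeatedly use the following *comparison principle*. If $z\in V$, $\kappa\ge0$ and $a(z,w)+\kappa(z,w)\le0$ for all $w\in V_+$, then $z\le0$. It follows by testing with the positive part $[z]_+$. In particular, $S$ preserves nonnegativity. Moreover,

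$$0<m:=\min_{\bar\Omega}S1\le\bar m:=\max_{\bar\Omega}S1.\tag{7}$$

To see this, choose coordinates and $\rho\in(0,1]$ such that $B_\rho(0)\subset\Omega$. Then $x\cdot n\ge\rho$ a.e. on $\Gamma$. The function $z=\frac\rho2e^{-|x|^2/(2\rho)}$ therefore satisfies $-\Delta z\le1$ and $z+\partial z/\partial n\le0$, so $z\le S1$.

By (7), sufficiently negative constants belong to $U_{ad}$. The reduced objective $\hat J(u):=J(Su,u)$ has the gradient $\hat J'(u)=\alpha u+S(Su-q)$ and satisfies

$$\hat J(u+h)\ge\hat J(u)+(\hat J'(u),h)+\tfrac\alpha2\|h\|^2.\tag{8}$$

Thus (1) has a unique solution $\bar u$, characterized by $\bar u\in U_{ad}$ and $(\hat J'(\bar u),u-\bar u)\ge0$ for all $u\in U_{ad}$. We put $\bar y:=S\bar u$.

## 2 The Smoothed Exact Penalty Applied to State Constraints

For the set (2) the auxiliary problem is

$$\tilde J(u):=\hat J(u)+\int_\Omega\phi(u-b)+\int_\Omega\phi(Su-d)\to\min!\qquad\text{s.t. }u\in U.\tag{9}$$

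Its objective is strongly convex and differentiable. The unique minimizer $u=u(s,\delta)$ and its state $y=Su$ are characterized by

$$\alpha u+S(y-q)+\lambda+S\nu=0,\qquad\lambda:=\phi'(u-b),\quad\nu:=\phi'(y-d).\tag{10}$$

Throughout, we abbreviate

$$\varepsilon:=\delta s^2.$$

Direct computation gives $0<\phi'<2\delta$, $\phi''>0$ and $\phi'(t)+\phi'(-t)=2\delta$, as well as

$$2\delta[t]_+\le\phi(t)\le2\delta[t]_++\delta s,\qquad\phi(t)-t\phi'(t)\le\delta s\qquad\forall t\in\mathbb R,\tag{11}$$

$$\phi(t)\le\frac{\varepsilon}{2|t|},\qquad\phi'(t)\le\frac{\varepsilon}{2t^2}\qquad\forall t<0,\tag{12}$$

$$\phi'(t)=\kappa\iff t=-\sqrt\varepsilon\,\frac{1-\kappa/\delta}{\sqrt{\kappa(2-\kappa/\delta)}}\qquad\forall\kappa\in(0,2\delta).\tag{13}$$

We first bound the optimal value of (9) from above.

**Lemma 1** *For all $s,\delta>0$ and $\theta\in(0,1]$,*

$$\tilde J(u(s,\delta))\le\hat J(\bar u)+C\theta+\frac\varepsilon2\int_\Omega\Big(\frac1{b-\bar u+\theta}+\frac1{d-\bar y+m\theta}\Big).\tag{14}$$

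*In particular, if $\varepsilon\le1$, then*

$$\tilde J(u(s,\delta))\le\hat J(\bar u)+C\sqrt\varepsilon\qquad\text{and}\qquad\|u(s,\delta)\|\le C.\tag{15}$$

**Proof:** Compare with the control $\bar u-\theta$, whose state is at most $\bar y-m\theta$, and apply (12). This gives (14). The choice $\theta=\sqrt\varepsilon$ and the inequality $\frac\alpha2\|u\|^2\le\tilde J(u)$ give (15). ■

The lower bound in [5] uses a bounded multiplier. The next lemma provides bounded approximate multipliers in its place.

**Lemma 2** *Let $d$ be regular. There are constants $c_1,C$ such that for every $\tau\in(0,1]$ there exist functions $0\le\lambda_\tau\le c_1$ and $0\le\nu_\tau\le c_1/\tau$ with*

$$\Lambda_\tau(u):=\hat J(u)+(\lambda_\tau,u-b)+(\nu_\tau,Su-d)\ge\hat J(\bar u)+\frac\alpha8\|u-\bar u\|^2-C\tau\qquad\forall u\in U.\tag{16}$$

**Proof:** We consider the mixed constraints

$$u\le b,\qquad\tau(u+M)+Su\le d\tag{17}$$

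and their Lagrangian

$$L(u,\lambda,\nu):=\hat J(u)+(\lambda,u-b)+(\nu,\tau(u+M)+Su-d).$$

With $\xi:=\lambda+\tau\nu+S\nu-Sq$, the dual function is

$$\min_{u\in U}L(u,\lambda,\nu)=\tfrac12\|q\|^2-\tfrac12\big((\alpha I+S^2)^{-1}\xi,\xi\big)-(\lambda,b)+(\nu,\tau M-d).$$

It is concave and continuous. For $\lambda,\nu\ge0$ we have $S\nu\ge0$, and therefore

$$\|\lambda+\tau\nu+S\nu\|^2\ge\|\lambda\|^2+\tau^2\|\nu\|^2.$$

Hence the dual function tends to $-\infty$ at infinity in the nonnegative cone of $U\times U$, and has a maximizer $(\lambda_\tau,\nu_\tau)$ there.

Let $u_\tau$ minimize $L(\cdot,\lambda_\tau,\nu_\tau)$ and put $y_\tau:=Su_\tau$. Then

$$\alpha u_\tau+S(y_\tau-q)+\lambda_\tau+\tau\nu_\tau+S\nu_\tau=0.\tag{18}$$

The gradient of the dual function at the maximizer is $(u_\tau-b,\ \tau(u_\tau+M)+y_\tau-d)$. Consequently $u_\tau$ satisfies (17), with equality a.e. where the corresponding multiplier is positive. It follows that $L(u_\tau,\lambda_\tau,\nu_\tau)=\hat J(u_\tau)$ and that $u_\tau$ minimizes $\hat J$ subject to (17).

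By (5) and (17),

$$\tau a(y_\tau-d,w)+(y_\tau-d,w)\le(\tau(u_\tau+M)+y_\tau-d,w)\le0\qquad\forall w\in V_+.$$

The comparison principle gives $y_\tau\le d$. Thus $u_\tau\in U_{ad}$ and $\hat J(u_\tau)\ge\hat J(\bar u)$.

Next we estimate the multipliers. The constant control $-\max\{\|b\|_\infty,M,\|d\|_\infty/m\}$ satisfies (17) for every $\tau$. Hence $\|u_\tau\|\le C$, and $\|S(y_\tau-q)\|_\infty\le C$ by (6).

Where $\lambda_\tau>0$ we have $u_\tau=b$. Where $\nu_\tau>0$ we have $\tau(u_\tau+M)=d-y_\tau\ge0$, so $u_\tau\ge-M$. On both sets, (18) yields

$$\lambda_\tau+\tau\nu_\tau+S\nu_\tau\le c_1$$

with $c_1$ independent of $\tau$. All three terms are nonnegative, so the stated pointwise bounds follow.

Multiply the last inequality by $\nu_\tau$, integrate, and put $p:=S\nu_\tau$. This gives

$$\tau\|\nu_\tau\|^2+a(p,p)\le c_1(\nu_\tau,1)=c_1a(p,1)\le c_1|\Gamma|^{1/2}a(p,p)^{1/2}.$$

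Therefore $(\nu_\tau,1)\le C$ and $\tau\|\nu_\tau\|^2\le C$. Since $u_\tau\le b$, we obtain for every $u\in U$

$$\tau(\nu_\tau,u+M)\le\tau\|\nu_\tau\|\,\|u-u_\tau\|+\tau(\|b\|_\infty+M)(\nu_\tau,1)\le\frac\alpha4\|u-u_\tau\|^2+C\tau.$$

On the other hand, (8) and (18) give

$$\Lambda_\tau(u)+\tau(\nu_\tau,u+M)=L(u,\lambda_\tau,\nu_\tau)\ge\hat J(u_\tau)+\frac\alpha2\|u-u_\tau\|^2.$$

Together these estimates show

$$\Lambda_\tau(u)\ge\hat J(\bar u)+\frac\alpha4\|u-u_\tau\|^2-C\tau.$$

Since $\Lambda_\tau(\bar u)\le\hat J(\bar u)$, the choice $u=\bar u$ yields $\|\bar u-u_\tau\|^2\le C\tau$. Now (16) follows from $\|u-u_\tau\|^2\ge\frac12\|u-\bar u\|^2-\|\bar u-u_\tau\|^2$. ■

**Theorem 1** *For every $d\in L_\infty(\Omega)$ we have $\|u(s,\delta)-\bar u\|\to0$ as $\delta\to\infty$ and $\delta s^2\to0$. If $d$ is regular, there are constants $\delta_0,C$ such that*

$$\|u(s,\delta)-\bar u\|\le C\big(\delta^{-1/2}+(\delta s^2)^{1/4}\big)\qquad\text{for }\delta\ge\delta_0,\ \delta s^2\le1.\tag{19}$$

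*In particular, for regular $d$,*

$$\|u(s,s^{-2/3})-\bar u\|=O(s^{1/3})\qquad\text{for }s\to0+.$$

**Proof:** Let $u=u(s,\delta)$ and $\varepsilon\le1$. By (11) and (15),

$$\hat J(u)+2\delta\int_\Omega\big([u-b]_++[Su-d]_+\big)\le\hat J(\bar u)+C\sqrt\varepsilon.$$

Let $\delta\to\infty$ and $\varepsilon\to0$. The controls are bounded. By weak lower semicontinuity, every weak cluster point is feasible and has objective value at most $\hat J(\bar u)$. Hence $u\rightharpoonup\bar u$, and (8) gives

$$\tfrac\alpha2\|u-\bar u\|^2\le C\sqrt\varepsilon-(\hat J'(\bar u),u-\bar u)\to0.$$

Now let $d$ be regular and $\delta\ge\delta_0:=\max\{1,c_1\}$. Apply Lemma 2 with $\tau=c_1/\delta$. Both $\lambda_\tau$ and $\nu_\tau$ take values in $[0,\delta]$, so (11) implies $\Lambda_\tau(u)\le\tilde J(u)$. From (15) and (16) we conclude

$$\frac\alpha8\|u-\bar u\|^2\le C\big(\delta^{-1}+\sqrt\varepsilon\big).\qquad■$$

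**Remark 1** The constraints (17) are a shifted Lavrentiev regularization (see [11]), and the regularity of multipliers for mixed constraints is known from [14]. The bound for $S\nu_\tau$ is modelled on the boundedness of the adjoint state proved by Casas/Mateos/Vexler [2]. Here the regularization is only a tool in the proof and does not enter the method.

For $t\ll-s$ the function $\phi$ behaves like the inverse barrier $\varepsilon/(2|t|)$. The term $\varepsilon^{1/4}$ corresponds to Schiela's square root estimate for barrier methods [12], with barrier parameter $\sqrt\varepsilon$. The parameter $s$ has a different meaning in the quadratic loss, so the exponent $1/3$ is not a comparison of efficiency with [10]. □

We now turn to feasibility, the second property obtained in [5] for control bounds.

**Theorem 2** *Let $d$ be regular. There are constants $\delta_0\ge1$ and $K>0$ such that, for $\delta\ge\delta_0$ and $\delta s^2\le1$,*

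$$u(s,\delta)<b\ \text{ a.e. in }\Omega\qquad\text{and}\qquad\big\|[Su(s,\delta)-d]_+\big\|_\infty\le\Big[\frac K\delta-s\Big]_+.\tag{20}$$

*In particular, for all sufficiently small $s$,*

$$u(s,K/s)\in U_{ad}\qquad\text{and}\qquad\|u(s,K/s)-\bar u\|\le Cs^{1/4}.$$

**Proof:** We use the notation of (10) and put $p:=S\nu\ge0$ and $z:=y-d\in V\cap L_\infty(\Omega)$. Note that $s\le1$. By (6) and (15), $\|S(y-q)\|_\infty\le C$.

On the set $\{u\ge b\}$, equation (10) gives $\delta\le\lambda\le\alpha\|b\|_\infty+C$. This set is therefore null if $\delta_0$ is large enough.

Equation (10) also gives $u\le C-p/\alpha$. With (5) we obtain a constant $c_2>0$ such that

$$a(z,w)\le(c_2-p/\alpha,\ w)\qquad\forall w\in V_+.\tag{21}$$

If $Z:=\operatorname{ess\,sup}z<0$, the proof of (20) is complete. Otherwise put $H:=Z+s$. We have to show $\delta H\le K$. For this we estimate $\|p\|_\infty$ and $\delta H$ in terms of each other.

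First, we claim that

$$\|p\|_\infty\le k:=\alpha(c_2+\gamma)+\frac{2\delta H}\gamma\qquad\forall\gamma>0.\tag{22}$$

Put $F:=p+\phi(z)/\gamma$ and $w:=[F-k]_+$. By (11), $\phi(z)\le2\delta H$. Hence $c_2-p/\alpha<-\gamma$ wherever $w>0$.

Both $w$ and $\nu=\phi'(z)$ belong to $V_+\cap L_\infty(\Omega)$, so $\nu w$ is admissible in (21). The chain rule, (21) and (11) yield

$$
\begin{aligned}
a(\phi(z),w)&=a(z,\nu w)-\int_\Omega\phi''(z)|\nabla z|^2w+\int_\Gamma\big(\phi(z)-z\phi'(z)\big)w\\
&\le-\gamma(\nu,w)+\delta s\int_\Gamma w.
\end{aligned}
$$

Since $a(p,w)=(\nu,w)$ and $s\le H$, it follows that

$$a(w,w)=a(F-k,w)\le\Big(\frac{\delta s}\gamma-k\Big)\int_\Gamma w\le0.$$

Thus $w=0$ and $p\le F\le k$, which is (22).

For the converse estimate, note that $\nu\ge\phi'(-s)\ge\delta/4$ wherever $z\ge-s$. Therefore

$$z\le\frac{4H}\delta\,\nu-s\qquad\text{a.e. in }\Omega.$$

Let $\tau>0$ and $c_3:=c_2+1/\bar m$, and define

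$$W:=\frac{4H}{\delta\tau}\,p-\frac s{\bar m}\,S1+c_3\tau.$$

For $w\in V_+$ we use $p\ge0$, $a(1,w)\ge0$ and $s\le1$, and then (21), to get

$$\tau a(W,w)+(W,w)\ge\Big(\frac{4H}\delta\nu-s+c_2\tau,\ w\Big)\ge\tau a(z,w)+(z,w).$$

The comparison principle gives $z\le W$. Since $Z\ge0$, this implies

$$\frac m{\bar m}H\le Z+\frac m{\bar m}s\le\frac{4H}{\delta\tau}\|p\|_\infty+c_3\tau.$$

With $\tau=mH/(2\bar mc_3)$ we arrive at

$$\delta H\le c_4\|p\|_\infty,\qquad c_4:=16c_3(\bar m/m)^2.\tag{23}$$

Inserting (22) with $\gamma=4c_4$ into (23) gives $\delta H\le K:=2\alpha c_4(c_2+4c_4)$. This proves (20). The last assertion follows from (19) and (20). ■

**Remark 2** The function $F$ is a P-function in the sense of the classical maximum principle technique (see [13]).

The constant $K$ need not be known in practice. For every problem with regular $d$, the rule $\delta=|\ln s|/s$ gives feasibility for small $s$ and the error $O((s|\ln s|)^{1/4})$. □

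## 3 Control Reduction and Pure Control Bounds

In this section $U_{ad}$ is given by (3), and the last integral in (9) is omitted. With $\sigma:=-\alpha b-S(\bar y-q)\in L_\infty(\Omega)$, the optimal control and its multiplier are

$$\bar u=b+\min\{\sigma,0\}/\alpha,\qquad\bar\lambda=[\sigma]_+.$$

As in [5, Section 3], we eliminate the control pointwise. Here the elimination is used for the error analysis.

**Theorem 3** *Let $U_{ad}$ be given by (3). If $\delta\ge\frac12\|\bar\lambda\|_\infty$, then*

$$\|u(s,\delta)-\bar u\|_\infty\le C(\delta s^2)^{1/3}\qquad\forall s>0.$$

*For fixed $\delta<\frac12\|\bar\lambda\|_\infty$, the controls do not converge to $\bar u$ in $U$ as $s\to0+$. For $q=b=0$ and any fixed $\delta>0$, we have $\|u(s,\delta)-\bar u\|\ge c(\delta s^2)^{1/3}$ for all small $s$.*

**Proof:** Let $T$ be the inverse of $t\mapsto\alpha t+\phi'(t)$. It is increasing and has Lipschitz constant at most $1/\alpha$. We claim that

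$$\big|T(\xi)-\min\{\xi,0\}/\alpha\big|\le\eta:=\Big(\frac\varepsilon{2\alpha}\Big)^{1/3}\qquad\forall\xi\le2\delta.$$

With $t:=T(\xi)$ and $t_0:=\min\{\xi,0\}/\alpha$ we have $\alpha(t-t_0)=[\xi]_+-\phi'(t)$. If $t<t_0$, then (12) gives

$$\alpha(t_0-t)\le\phi'(t)\le\frac\varepsilon{2(t_0-t)^2}.$$

If $t>t_0$, then $\xi>0$ and $t_0=0$, so

$$\alpha t\le2\delta-\phi'(t)=\phi'(-t)\le\frac\varepsilon{2t^2}.$$

The claim follows in both cases.

Put $e:=u(s,\delta)-\bar u$ and $r:=b+T(\sigma)-\bar u$. If $2\delta\ge\|\bar\lambda\|_\infty$, the claim gives $\|r\|_\infty\le\eta$. The optimality condition reads $u(s,\delta)=b+T(\sigma-S^2e)$. Hence

$$e=r-\alpha^{-1}D\,S^2e\tag{24}$$

with a measurable function $0\le D\le1$. Testing (24) with $S^2e$ gives $\|Se\|^2\le(Sr,Se)$, so $\|Se\|\le C\eta$. Now (6) and (24) give $\|e\|_\infty\le C\eta$.

If $u=u(s,\delta)$ converges to $\bar u$ in $U$, then $\phi'(u-b)=-\hat J'(u)$ converges to $-\hat J'(\bar u)=\bar\lambda$ in $U$. This forces $\bar\lambda\le2\delta$ and proves the second assertion.

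Finally, let $q=b=0$. Then $\bar u=\sigma=0$, and $r=T(0)$ is a negative constant with $\phi'(r)=\alpha|r|\le\alpha\eta$. For small $s$ this value is at most $\delta/2$, and (13) gives $|r|^3\ge\varepsilon/(8\alpha)$. By (24), $\|r\|\le C\|e\|$, which proves the lower bound. ■

**Remark 3** The control reduced finite element method of [5, Section 3] replaces $S$ by its Galerkin approximation, which is self-adjoint and bounded on $U$ uniformly in the mesh. The last paragraph of the proof applies to it unchanged. Thus the mesh independent first order suggested by the experiments in [5, Remark 3] does not hold for all data. □

## 4 Examples for Sharpness

We return to the set (2) and construct examples on an arbitrary bounded convex domain $\Omega\supset B_\rho(0)$. They use a thin Cantor set of positive logarithmic capacity, a classical device of potential theory (see [1]).

Put $\ell_k:=\rho\,4^{-2^k}$ and

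$$E:=\Big\{\sum_{k\ge1}\ell_k\xi_k:\ \xi_k\in\{0,1\}^2\Big\}\subset B_{\rho/4}(0).$$

Let $\mu_0$ be the distribution of this sum for independent, uniformly distributed $\xi_k$. For each $k$, the set $E$ consists of $4^k$ pieces of mass $4^{-k}$. They have diameter at most $3\ell_{k+1}$ and mutual distance at least $\ell_k/2$.

Let $\ell_{k+1}\le r<\ell_k$ with $k\ge2$, so that $|\ln r|$ is comparable to $2^k$. A disc of radius $r$ meets at most one piece of generation $k-1$. The disc $B_r(0)$ contains a piece of generation $k+1$. The $r$-neighbourhood of $E$ is covered by $4^k$ discs of radius $4r$. Hence, for small $r$,

$$\sup_x\mu_0(B_r(x))\le\frac C{|\ln r|^2},\qquad\mu_0(B_r(0))\ge\frac{c_5}{|\ln r|^2},\qquad\big|\{\operatorname{dist}(\cdot,E)<r\}\big|\le Cr^2|\ln r|^2.\tag{25}$$

The first inequality bounds $\int_0^1\mu_0(B_r(x))\,dr/r$ uniformly in $x$. Therefore the potential

$$N(x):=-\frac1{2\pi}\int\ln|x-\xi|\,d\mu_0(\xi)$$

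is bounded on $\Omega$. Choose $\zeta\in C_c^\infty(\Omega)$ equal to one near $E$. Then $-\Delta(\zeta N)=\mu_0+g$ with $g\in C_c^\infty(\Omega)$. By (6) and the density of smooth functions in $H^2(\Omega)$,

$$(\zeta N,h)=\int Sh\,d\mu_0+(g,Sh)\qquad\forall h\in U.$$

Let $f\ge0$ be bounded and measurable, and put $\mu:=\mu_0+f\,dx$. Let $\omega\in C(\bar\Omega)$ satisfy $\omega\ge0$ and $\int\omega\,d\mu=0$. We define

$$
\begin{gathered}
\bar u:=-\zeta N/\alpha,\qquad\bar y:=S\bar u,\qquad q:=\bar y-g+f,\qquad d:=\bar y+\omega,\\
b:=1+\|\bar u\|_\infty+\alpha^{-1}\sup_{\|h\|\le1}\|S(\bar y+Sh-q)\|_\infty.
\end{gathered}\tag{26}
$$

These data are bounded, $\bar u$ is feasible, and

$$(\hat J'(\bar u),h)=-\int Sh\,d\mu\qquad\forall h\in U.\tag{27}$$

Every feasible $u$ satisfies $S(u-\bar u)\le\omega$ on $\bar\Omega$, so $(\hat J'(\bar u),u-\bar u)\ge0$. Thus $\bar u$ solves (1), (2).

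**Lemma 3** *For the data (26), let $e:=u(s,\delta)-\bar u$ satisfy $\|e\|\le1$. With $\lambda,\nu$ from (10), put $G:=|Se|+\alpha|e|+\lambda$. Then $\|G\|\le C(\|e\|+\varepsilon)$, $\int_\Omega\nu\le C$, and*

$$\Big|\int\chi\,d\mu-(\nu,\chi)\Big|\le(G,|\chi|+|\Delta\chi|)\qquad\forall\chi\in C_c^\infty(\Omega).\tag{28}$$

*Moreover, there is a constant $\delta_1\ge2$ such that, with $\hat\delta:=\max\{\delta,\delta_1\}$,*

$$\|e\|+\varepsilon\ge c\,\hat\delta^{-1/2}(\ln\hat\delta)^{-3}.\tag{29}$$

**Proof:** By (10) and the choice of $b$, we have $u\le-S(y-q)/\alpha\le b-1$. Hence $\lambda\le\varepsilon/2$ by (12), which gives the bound for $G$.

From (10) and (27) we get

$$\int Sh\,d\mu-(\nu,Sh)=(Se,Sh)+(\alpha e+\lambda,h)\qquad\forall h\in U.$$

The choice $h=1$, together with (7) and $\lambda\ge0$, gives $\int_\Omega\nu\le C$. The choice $h=-\Delta\chi$ gives (28).

Let $r:=\kappa\hat\delta^{-1/2}/\ln\hat\delta$, where $16\pi\kappa^2=c_5$. If $\delta_1$ is large, then $2r<\rho$, (25) applies, and $|\ln r|\le\ln\hat\delta$. Take $\chi\in C_c^\infty(B_{2r}(0))$ with $0\le\chi\le1$, $\chi=1$ on $B_r(0)$, and $\|\chi\|+\|\Delta\chi\|\le C/r$. Since $\nu<2\delta$, estimate (28) yields

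$$\frac{C\|G\|}r\ge\frac{c_5}{(\ln\hat\delta)^2}-8\pi\delta r^2\ge\frac{c_5}{2(\ln\hat\delta)^2}.$$

This proves (29). ■

**Example 1** Let $\omega=0$. Then $d=\bar y$ is regular, with $M=\|\bar u\|_\infty$.

Choose disjoint open axis-parallel squares $D_k\subset\Omega\setminus E$ with sides proportional to $k^{-2}$. For each sufficiently large $k$, place in $D_k$ at least $c\,4^kk^{-4}$ disjoint open axis-parallel squares of side $3\cdot2^{-k}$, called *cells*. Divide each cell into nine equal subsquares. Let $f=1$ on the four corner subsquares of every cell and $f=0$ elsewhere.

**Theorem 4** *For Example 1 there are $\delta_2\ge2$ and $\varepsilon_0\in(0,1)$ such that*

$$\|u(s,\delta)-\bar u\|\ge c\Big(\frac{\delta^{-1/2}}{(\ln\delta)^3}+\frac{\varepsilon^{1/4}}{|\ln\varepsilon|^2}\Big)\qquad\text{for }\delta\ge\delta_2,\ \varepsilon=\delta s^2\le\varepsilon_0.\tag{30}$$

*Moreover, for all sufficiently small $s$,*

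$$\inf_{\delta>0}\|u(s,\delta)-\bar u\|\ge c\,s^{1/3}|\ln s|^{-3}.\tag{31}$$

**Proof:** We may assume $\|e\|\le1$. Here $z:=y-d=Se$ and $\nu=\phi'(z)$ are continuous.

Since $\sqrt2-\sqrt{2/3}>\frac12$, formula (13) allows us to fix $\delta_2\ge\delta_1$ such that, for $\delta\ge\delta_2$,

$$\phi'(t_1)\ge\tfrac34,\quad\phi'(t_0)\le\tfrac14\quad\Longrightarrow\quad t_1-t_0\ge\tfrac12\sqrt\varepsilon.\tag{32}$$

For small $\varepsilon$ choose $k$ such that $h:=2^{-k}$ satisfies $h\le\varepsilon^{1/8}<2h$. We claim that every cell $Q\subset D_k$ satisfies

$$\|G\|_{L_2(Q)}+|z|_{H^2(Q)}\ge c\,h^3.\tag{33}$$

In each subsquare of $Q$ take a smooth compactly supported $\chi\ge0$ with $\int\chi=1$ and $\|\chi\|+\|\Delta\chi\|\le c_6h^{-3}$. If $\|G\|_{L_2(Q)}>h^3/(4c_6)$, then (33) holds.

Otherwise (28) shows that $(\nu,\chi)$ differs by at most $\frac14$ from the value of $f$ on that subsquare. The central subsquare then contains a point $x_0$ with $\nu(x_0)\le\frac14$. The four corner subsquares contain points $x_1,\dots,x_4$ with $\nu(x_i)\ge\frac34$.

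For an affine function $P$, choose the corner whose coordinate directions are opposite to the signs of the components of $\nabla P$. For this corner $P(x_i)\le P(x_0)$, whereas $z(x_i)-z(x_0)\ge\frac12\sqrt\varepsilon$ by (32). The Bramble–Hilbert lemma and scaling therefore give

$$\tfrac14h^4\le\tfrac14\sqrt\varepsilon\le\inf_{P\text{ affine}}\|z-P\|_{C(\bar Q)}\le Ch\,|z|_{H^2(Q)}.$$

This proves (33).

We square (33), sum over the cells in $D_k$, and use (6) and Lemma 3:

$$(\|e\|+\varepsilon)^2\ge c\,k^{-4}h^4\ge c\,\sqrt\varepsilon\,|\ln\varepsilon|^{-4}.$$

If $\varepsilon_0$ is small, this gives $\|e\|\ge c\,\varepsilon^{1/4}|\ln\varepsilon|^{-2}\ge\varepsilon$. Together with (29), we obtain (30).

To prove (31), let $s$ be small. We distinguish three cases.

If $\delta<\delta_2$, then $\varepsilon\le\delta_2s^2$, and (29) gives $\|e\|\ge c$.

If $\varepsilon>\varepsilon_0$, then $\delta>\varepsilon_0s^{-2}$ is large. Since $\int_\Omega\nu\le C$, there is a point at which $\nu\le C$. By (13), $z\le-c\sqrt\varepsilon$ at this point, and (6) again gives $\|e\|\ge c$.

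In the remaining case (30) applies. Its first term gives (31) if $\delta\le s^{-2/3}$. Otherwise $\varepsilon\ge s^{4/3}$, and its second term gives (31). ■

**Example 2** Let $f=0$ and $\omega(x):=\min\{\operatorname{dist}(x,E),\rho/4\}^2$. The function $\omega-|x|^2$ is a minimum of concave functions, so $\Delta\omega\le4$ in the sense of distributions. Moreover, $\omega$ is Lipschitz continuous and equal to a positive constant near $\Gamma$. Hence $d=\bar y+\omega$ is regular, with $M=\|\bar u\|_\infty+4$.

**Theorem 5** *For Example 2 and all sufficiently small $s$,*

$$u(s,\delta)\in U_{ad}\quad\Longrightarrow\quad\delta\ge c\,s^{-1}|\ln s|^{-9/2}.$$

**Proof:** Let $u=u(s,\delta)$ be feasible. We may assume $\delta\le1/s$ and $s\le1/\delta_1$. Then $\theta:=\hat\delta s^2$ satisfies $\varepsilon\le\theta$ and $s^2\le\theta\le s$.

We estimate $\int_\Omega(\omega+m\theta)^{-1}$ by splitting $\Omega$ according to the distance from $E$. By (25), the set $\{\operatorname{dist}(\cdot,E)<\sqrt\theta\}$ contributes at most $C|\ln\theta|^2$. The same holds for each of the $O(|\ln\theta|)$ dyadic layers that cover the rest of $\Omega$. The integral is therefore at most $C|\ln s|^3$.

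Feasibility, (8), (14) and $b-\bar u\ge1$ now give

$$\tfrac\alpha2\|e\|^2\le\hat J(u)-\hat J(\bar u)\le C\theta|\ln s|^3.$$

In particular, $\|e\|\le1$ for small $s$. Since $\ln\hat\delta\le|\ln s|$, estimate (29) yields

$$c\,\hat\delta^{-1/2}|\ln s|^{-3}\le\|e\|+\varepsilon\le C\hat\delta^{1/2}s\,|\ln s|^{3/2}.$$

Thus $\hat\delta\ge c\,s^{-1}|\ln s|^{-9/2}$. For small $s$ this exceeds $\delta_1$, so $\hat\delta=\delta$. ■

**Remark 4** By Theorem 4, no rule $\delta=\delta(s)$ achieves an exponent above $1/3$ for all regular state bounds, even if the rule may depend on the data.

A rule that gives feasibility for small $s$ in Example 2 has $\varepsilon\ge c\,s|\ln s|^{-9/2}$. By (30), and the case $\varepsilon>\varepsilon_0$ in the proof of Theorem 4, its error in Example 1 is at least $c\,s^{1/4}|\ln s|^{-4}$. Hence the exponent $1/4$ in Remark 2 cannot be exceeded by a data independent rule that guarantees feasibility.

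We do not determine the optimal powers of the logarithms. For state bounds that are not regular, only the convergence statement of Theorem 1 is proved. □
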